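\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}

\title{A Short Proof of the $k$-Sign Consistency Certificate\\ for Hankel Matrices via Andr\'eief's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grussler and Damm showed that every $k$-th order minor of a Hankel matrix is a linear combination, with Littlewood--Richardson coefficients, of the maximal minors of the $k$-row Hankel matrix that has the same entries. Consequently, (strict) $k$-sign consistency passes from the $k$-row matrix to the original one.

We give a short proof of the full theorem. The Littlewood--Richardson rule is an identity between products of two alternating polynomials. By a formal version of Andr\'eief's identity, one linear functional turns each of these products into a Hankel minor, and this yields the expansion term by term. The derivation needs neither Kostka numbers nor the Jacobi--Trudi identity. We also include a proof of the Littlewood--Richardson rule, following Stembridge, so that only elementary properties of determinants are assumed.
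\end{abstract}

\section{Introduction}

The signs of the minors of a matrix govern how it acts on the sign changes of a vector. This is the subject of total positivity theory \cite{karlin}. One of its basic notions is \emph{(strict) $k$-sign consistency}, which asks for a common (strict) sign of the minors of order $k$. An $M\times N$ matrix has $\binom Mk\binom Nk$ such minors, so one looks for smaller tests.

For Hankel matrices, such a test is the main result of Grussler and Damm \cite[Theorem~2]{GD}. They expand each $k$-minor of an $M\times N$ Hankel matrix in the $k$-minors of the $k\times(M+N-k)$ Hankel matrix with the same entries, and they identify the coefficients as Littlewood--Richardson coefficients. That some linear expansion exists was known in commutative algebra (see \cite[Lemme~2.3]{GP} and \cite[Corollary~2.2]{conca}). The test comes from the nonnegativity of the coefficients.

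We know of two derivations, and both quote the Littlewood--Richardson rule. The one in \cite{GD} expands minors of Vandermonde matrices by means of Kostka numbers, and extends this to arbitrary matrices by a change of basis. It then sorts the columns of the resulting Hankel determinants and evaluates the signed sums of Kostka numbers that arise. The second is due to Macias Marques, McDaniel and Seceleanu \cite[Lemma~3.4]{MMS}, who obtain a Toeplitz version with differently indexed coefficients. They normalize by the first nonzero entry and realize the entries as values of complete symmetric polynomials, which requires a surjectivity theorem. The skew Jacobi--Trudi identity then converts minors into skew Schur polynomials.

In this note, we replace these reductions by a single substitution. In terms of $a_p=\det(x_j^{p_i})_{i,j=1}^k$ and $\delta=(k-1,\dots,1,0)$, the Littlewood--Richardson rule reads
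\[
a_{\lambda+\delta}\,a_{\varepsilon+\delta}=\sum_\gamma c^\gamma_{\lambda,\varepsilon}\,a_\delta\,a_{\gamma+\delta}.
\]
Replace every monomial $x_1^{n_1}\cdots x_k^{n_k}$ by $g_{n_1}\cdots g_{n_k}$. By the Leibniz formula, $a_pa_q$ becomes $k!\det(g_{p_i+q_j})$. Up to the factor $k!$, the left side is now an arbitrary Hankel minor, and the products on the right are minors taken from the first $k$ rows. This is the expansion.

Both ingredients are classical, and our contribution is only to observe that together they prove the theorem. The evaluation of $a_pa_q$ is a formal version of Andr\'eief's identity \cite{andreief}. Its counterpart on the unit circle is the integral formula for Toeplitz minors of Bump and Diaconis \cite{BD} (see also \cite[Eq.~(1)]{GT}). Unlike \cite{GD,MMS}, we also prove the Littlewood--Richardson rule. For this we use Stembridge's argument \cite{stembridge}, adapted to reading tableaux by rows.

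Section~\ref{sec:prelim} fixes notation and treats the rule. A reader who accepts the rule can skip Section~\ref{sec:LRproof}. Section~\ref{sec:results} proves the theorem and its consequences, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set Notations \& Tuples}
Fix an integer $k\ge1$. Let $(1:n):=\{1,\dots,n\}$, and let $\mathcal I_{n,k}$ be the set of strictly increasing $k$-tuples with entries in $(1:n)$. Tuples are added and compared entrywise. For a $k$-tuple $p$, we write $|p|$ for the sum of its entries and $p^\downarrow$ for its decreasing rearrangement. For a permutation $\sigma$ of $(1:k)$, we put $p_\sigma:=(p_{\sigma(1)},\dots,p_{\sigma(k)})$. A \emph{partition} is a weakly decreasing tuple in $\Z_{\ge0}^k$. Finally, $\mathbf 1:=(1,\dots,1)$ and $\delta:=(k-1,\dots,1,0)$.

\subsection{Matrices}
The submatrix of $A$ with rows $s$ and columns $r$ is $A_{(s,r)}$. A matrix is \emph{$k$-sign consistent} if its $k$-minors are all nonnegative or all nonpositive. It is \emph{strictly} so if, in addition, none of them vanishes. A sequence $g\in\CC^{\Z}$ defines the $m\times n$ Hankel and Toeplitz matrices
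\[
H^g(t,m,n):=(g_{t+i+j-2})_{i,j},\qquad T^g(t,m,n):=(g_{t+i-j})_{i,j}.
\]
The Hankel operator $\mathcal H^g$ is (strictly) $k$-sign consistent if every $H^g(1,N,N)$ with $N\ge k$ is. For $v\in\Z^k$, let
\[
b^g_v:=\det(g_{v_j+i-1})_{i,j=1}^k .
\]
The $k$-minors of $H^g(1,k,n)$ are thus the numbers $b^g_v$ with $v\in\mathcal I_{n,k}$.

\subsection{Enumerative Combinatorics}
Let $\lambda\le\gamma$ be partitions. A \emph{tableau of shape $\gamma/\lambda$} fills the boxes $(i,j)$ with $\lambda_i<j\le\gamma_i$ by numbers from $(1:k)$, so that rows increase weakly and columns increase strictly. Boxes are indexed like matrix entries, and for $\lambda=0$ we speak of shape $\gamma$. The \emph{weight} $w(T)$ of a tableau $T$ is the tuple whose $i$-th entry counts the entries $i$ of $T$.

Tableaux are always read row by row from the top, each row from right to left. An \emph{LR tableau} is one that satisfies the \emph{lattice condition}: at every stage of the reading and for every $i<k$, at least as many entries $i$ as entries $i+1$ have been read. The \emph{Littlewood--Richardson coefficient} $c^\gamma_{\lambda,\varepsilon}$ is the number of LR tableaux of shape $\gamma/\lambda$ and weight $\varepsilon$. It is zero if $\lambda\not\le\gamma$.

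\begin{lem}\label{lem:support}
Let $\lambda,\varepsilon,\gamma$ be partitions. Then $c^{\lambda+\varepsilon}_{\lambda,\varepsilon}=1$, and $c^\gamma_{\lambda,\varepsilon}\ne0$ implies
\[
|\gamma|=|\lambda|+|\varepsilon|,\qquad \gamma_1\le\lambda_1+\varepsilon_1,\qquad \gamma\ge\varepsilon .
\]
\end{lem}
\begin{proof}
The first relation counts boxes. The largest entry of a row is read first, so the lattice condition shows inductively that row $i$ has only entries $\le i$. In particular, the first row contains only ones, and $\gamma_1-\lambda_1\le\varepsilon_1$. The entries $j$ lie in distinct columns and in rows $\ge j$, so $\varepsilon_j\le\gamma_j$. If $\gamma=\lambda+\varepsilon$, then the first row uses up all ones, the second row all twos, and so on. This filling is an LR tableau.
\end{proof}

For indeterminates $x_1,\dots,x_k$ and $p\in\Z_{\ge0}^k$, put $x^p:=x_1^{p_1}\cdots x_k^{p_k}$ and define the \emph{alternating polynomial}
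\[
a_p:=\det(x_j^{p_i})_{i,j=1}^k=\sum_\sigma\sign(\sigma)\,x^{p_\sigma}.
\]

\begin{prop}[Littlewood--Richardson rule]\label{prop:LR}
For partitions $\lambda$ and $\varepsilon$,
\begin{equation}\label{eq:LR}
a_{\lambda+\delta}\,a_{\varepsilon+\delta}=\sum_{\gamma}c^\gamma_{\lambda,\varepsilon}\,a_\delta\,a_{\gamma+\delta},
\end{equation}
where $\gamma$ runs over all partitions.
\end{prop}
After division by $a_\delta^2$, this is the product rule for the Schur polynomials $a_{\lambda+\delta}/a_\delta$ that is quoted in \cite[Eq.~(8)]{GD}.

\subsubsection{Proof of the Littlewood--Richardson Rule}\label{sec:LRproof}
The first step below is due to Bender and Knuth \cite{BK}, and the second is Stembridge's cancellation \cite{stembridge}. The third is the standard passage to companion tableaux (see, e.g., \cite{vL}).

\begin{proof}[Proof of Proposition~\ref{prop:LR}]
Let $T$ run over the tableaux of shape $\varepsilon$, and put $S_\varepsilon:=\sum_Tx^{w(T)}$. It suffices to show, for every partition $\lambda$, that
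\begin{equation}\label{eq:goal}
a_{\lambda+\delta}\,S_\varepsilon=\sum_\gamma c^\gamma_{\lambda,\varepsilon}\,a_{\gamma+\delta}.
\end{equation}
Indeed, by Lemma~\ref{lem:support}, the case $\lambda=0$ reads $a_\delta S_\varepsilon=a_{\varepsilon+\delta}$. Multiplying \eqref{eq:goal} by $a_\delta$ then gives \eqref{eq:LR}.

\smallskip\noindent\emph{Step 1: Symmetry.}
Fix $i<k$. Call an entry $i$ or $i+1$ \emph{free} if its column does not contain the other of the two. In a row, the non-free entries $i$ are the leftmost entries $i$, and the non-free entries $i+1$ are the rightmost entries $i+1$. So the free entries form a block of, say, $\alpha$ entries $i$ followed by $\beta$ entries $i+1$. Interchanging $\alpha$ and $\beta$ in every row defines a shape-preserving involution $\tau_i$ on tableaux, which swaps the coordinates $i$ and $i+1$ of the weight. Hence $S_\varepsilon$ is symmetric, and
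\begin{equation}\label{eq:all}
a_{\lambda+\delta}\,S_\varepsilon=\sum_\sigma\sign(\sigma)\,x^{(\lambda+\delta)_\sigma}\sum_Tx^{w(T)_\sigma}=\sum_Ta_{\lambda+\delta+w(T)}.
\end{equation}

\smallskip\noindent\emph{Step 2: Cancellation.}
Start with $z=\lambda+\delta$, read $T$, and increase $z_i$ by one whenever an $i$ is read. The final value of $z$ is $\lambda+\delta+w(T)$. Call $T$ \emph{good} if $z_1>\dots>z_k$ holds throughout, and \emph{bad} otherwise. For a bad $T$, the first failure is a tie $z_i=z_{i+1}$, caused by an entry $i+1$ in some box $(m,n)$.

The entry directly above this box, if there is one, is smaller than $i$. Otherwise it equals $i$, and every $i+1$ read so far in row $m$ has an $i$ directly above it. These entries $i$ were read after all entries $i+1$ of earlier rows. So $z_i-z_{i+1}$ is now at least as large as it was just before the first $i$ of row $m-1$ was read. It was positive then, which contradicts the tie.

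Thus all entries in rows $<m$ and columns $<n$ are smaller than $i$. Moreover, all entries in rows $>m$ and columns $\ge n$ exceed $i+1$. Therefore, the entries $i$ and $i+1$ that are still unread are exactly those in the first $n-1$ columns. Apply $\tau_i$ to the tableau formed by these columns, and keep the rest of $T$. The result $T'$ is a tableau, since only rows $\ge m$ change, and in these rows any entry of column $n$ is at least $i+1$.

The readings of $T$ and $T'$ agree up to and including the first tie. Hence $T\mapsto T'$ is an involution on the bad tableaux, and it swaps the final values of $z_i$ and $z_{i+1}$. The total contribution of the bad tableaux to \eqref{eq:all} thus equals its own negative, so it is zero.

\smallskip\noindent\emph{Step 3: Counting the good tableaux.}
A matrix $Y=(y_{ij})\in\Z_{\ge0}^{k\times k}$ with column sums $\varepsilon_1,\dots,\varepsilon_k$ encodes two fillings $T$ and $U$ with weakly increasing rows. Row $j$ of $T$ starts in column $1$ and has $y_{ij}$ entries $i$. Row $i$ of $U$ starts in column $\lambda_i+1$ and has $y_{ij}$ entries $j$. Each filling determines $Y$. The weight of $U$ is $\varepsilon$, and its rows end at $\gamma:=\lambda+w(T)$. Consider the conditions
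\begin{equation}\label{eq:companion}
\lambda_{i+1}+\sum_{l\le j}y_{i+1,l}\;\le\;\lambda_i+\sum_{l<j}y_{il}\qquad(1\le i<k,\ 1\le j\le k).
\end{equation}
For $U$, they say that each entry $\le j$ in row $i+1$ lies directly below a box of $\lambda$ or an entry $<j$. Equivalently, $\gamma$ is a partition and $U$ is a tableau of shape $\gamma/\lambda$. For $T$, they say that $T$ is good. Indeed, while row $j$ is read, $z_i-z_{i+1}$ is smallest after the entries $i+1$ and before the entries $i$, and there it equals one plus the right side of \eqref{eq:companion} minus the left side.

Transposing $Y$ and replacing $\lambda$ by $0$ exchanges the roles of the two fillings. The resulting conditions say that $T$ is a tableau, and also that $U$ satisfies the lattice condition. So $T\mapsto U$ is a bijection from the good tableaux with $\lambda+w(T)=\gamma$ to the LR tableaux of shape $\gamma/\lambda$ and weight $\varepsilon$. This turns \eqref{eq:all} into \eqref{eq:goal}.
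\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Hankel Minors as Values of a Linear Functional}
Given $g\in\CC^\Z$, define the linear functional $L:\CC[x_1,\dots,x_k]\to\CC$ on monomials by
\[
L(x^p):=g_{p_1}g_{p_2}\cdots g_{p_k},\qquad p\in\Z_{\ge0}^k .
\]
The following form of Andr\'eief's identity \cite{andreief} holds without any assumption on $g$.

\begin{lem}\label{lem:L}
For all $p,q\in\Z_{\ge0}^k$, we have $L(a_pa_q)=k!\,\det(g_{p_i+q_j})_{i,j=1}^k$.
\end{lem}
\begin{proof}
Expanding both factors gives
\[
L(a_pa_q)=\sum_\sigma\sign(\sigma)\sum_\pi\sign(\pi)\prod_{i=1}^kg_{p_{\sigma(i)}+q_{\pi(i)}}
=\sum_\sigma\sign(\sigma)\det(g_{p_{\sigma(i)}+q_j})_{i,j=1}^k .
\]
Each of the $k!$ terms on the right equals $\det(g_{p_i+q_j})_{i,j=1}^k$.
\end{proof}

\subsection{$k$-Sign Consistency of Hankel Matrices}

\begin{thm}[Grussler and Damm]\label{thm:main}
Let $g\in\CC^\Z$, $A:=H^g(1,M,N)$ and $k\le\min\{M,N\}$. For $s\in\mathcal I_{M,k}$ and $r\in\mathcal I_{N,k}$, put
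\[
\lambda:=s^\downarrow-\mathbf 1-\delta,\qquad\varepsilon:=r^\downarrow-\delta,\qquad\gamma(v):=v^\downarrow-\delta .
\]
Then
\begin{equation}\label{eq:main}
\det A_{(s,r)}=\sum_{v\in V}c^{\gamma(v)}_{\lambda,\varepsilon}\,b^g_v,
\qquad V:=\{v\in\mathcal I_{M+N-k,k}:\ v\ge r,\ |v|=|r|+|\lambda|\}.
\end{equation}
Moreover, (strict) $k$-sign consistency of $H^g(1,k,M+N-k)$ implies that of $A$.
\end{thm}
\begin{proof}
The map $v\mapsto\gamma(v)$ is a bijection from the strictly increasing tuples in $\Z_{\ge0}^k$ to the partitions. Reversing both the rows and the columns of a matrix preserves its determinant, so Lemma~\ref{lem:L} gives
\[
L(a_{\lambda+\delta}\,a_{\varepsilon+\delta})=k!\,\det(g_{s_i-1+r_j})=k!\,\det A_{(s,r)},
\qquad
L(a_\delta\,a_{\gamma(v)+\delta})=k!\,b^g_v .
\]
Applying $L/k!$ to \eqref{eq:LR} therefore yields \eqref{eq:main}, with the sum taken over all strictly increasing $v\in\Z_{\ge0}^k$. By Lemma~\ref{lem:support}, a nonzero coefficient requires $|v|=|r|+|\lambda|$, $v\ge r$ and
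\[
v_k\le\lambda_1+r_k=s_k-k+r_k\le M+N-k,
\]
that is, $v\in V$.

The $b^g_v$ with $v\in V$ are $k$-minors of $H^g(1,k,M+N-k)$. Their coefficients are nonnegative, and the one with $\gamma(v)=\lambda+\varepsilon$ equals $1$. So if these minors have a common (strict) sign, then $\det A_{(s,r)}$ has it as well.
\end{proof}

\begin{rem}
In \cite[Theorem~2]{GD}, the sum runs over the set $V^\ast$ of increasing rearrangements of those tuples $p+r$ that have distinct entries, where $p\in\Z_{\ge0}^k$ and $|p|=|\lambda|$. Taking $p=v-r$ shows that $V\subseteq V^\ast$. Since the coefficients vanish outside $V$, the two formulas are the same.
\end{rem}

\begin{example}
Let $k=3$ and $s=r=(1,2,4)$, so that $\lambda=(1,0,0)$ and $\varepsilon=(2,1,1)$. Then \eqref{eq:LR} reads $a_{(3,1,0)}a_{(4,2,1)}=a_\delta a_{(5,2,1)}+a_\delta a_{(4,3,1)}$, and $L/3!$ maps it to
\[
\begin{vmatrix}g_1&g_2&g_4\\ g_2&g_3&g_5\\ g_4&g_5&g_7\end{vmatrix}
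=\begin{vmatrix}g_1&g_2&g_5\\ g_2&g_3&g_6\\ g_3&g_4&g_7\end{vmatrix}
+\begin{vmatrix}g_1&g_3&g_4\\ g_2&g_4&g_5\\ g_3&g_5&g_6\end{vmatrix}.
\]
\end{example}

\begin{rem}
We did not need the decomposition of general minors in \cite[Theorem~1]{GD}, but it follows by a similar substitution. Let $X=(\xi_{ij})\in\CC^{M\times k}$, and let $s$ and $\lambda$ be as in Theorem~\ref{thm:main}. Apply the linear map $x^p\mapsto\prod_j\xi_{p_j+1,j}$ to the identity $a_{\lambda+\delta}=a_\delta S_\lambda$ from Section~\ref{sec:LRproof}. After reversing the rows on both sides, we obtain
\[
\det(\xi_{s_i,j})_{i,j=1}^k=\sum_T\det(\xi_{w(T)_j+i,\,j})_{i,j=1}^k,
\]
where $T$ runs over the tableaux of shape $\lambda$. Collecting the tableaux of equal weight produces the Kostka numbers of that decomposition.
\end{rem}

As in \cite{GD}, the certificate is exact for the operator.

\begin{cor}
For $g\in\CC^\Z$, the operator $\mathcal H^g$ is (strictly) $k$-sign consistent if and only if every $H^g(1,k,N)$ with $N\ge k$ is.
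\end{cor}
\begin{proof}
The condition is necessary because $H^g(1,k,N)$ is a submatrix of $H^g(1,N,N)$. It is sufficient because, by Theorem~\ref{thm:main}, $H^g(1,N,N)$ inherits the property from $H^g(1,k,2N-k)$.
\end{proof}

\subsubsection{Toeplitz Matrices}
The Toeplitz certificate of \cite{GD} follows as it does there.

\begin{cor}
Let $g\in\CC^\Z$, $t\in\Z$ and $k\le\min\{M,N\}$. If $T^g(t+M-k,k,M+N-k)$ is (strictly) $k$-sign consistent, then so is $T^g(t,M,N)$.
\end{cor}
\begin{proof}
Put $h_n:=g_{n+t-N}$. Reversing the columns turns the two matrices into $H^h(1,k,M+N-k)$ and $H^h(1,M,N)$, and it multiplies every $k$-minor by $(-1)^{k(k-1)/2}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The expansion of Grussler and Damm is the image of the Littlewood--Richardson rule under one linear functional. The passage can also be reversed. If $g_n=x_1^n+\dots+x_k^n$ for $n\ge0$, then $\det(g_{p_i+q_j})=a_pa_q$ by the product formula for determinants, and \eqref{eq:main} becomes \eqref{eq:LR} for the corresponding $\lambda$ and $\varepsilon$. Thus the combinatorial content of the expansion is exactly that of the classical rule, and the Hankel structure enters only through Lemma~\ref{lem:L}.

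\begin{thebibliography}{99}

\bibitem{andreief} C.~Andr\'eief. Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux} (3) 2 (1886), 1--14.

\bibitem{BK} E.~A. Bender and D.~E. Knuth. Enumeration of plane partitions. \emph{J. Combin. Theory Ser. A} 13 (1972), 40--54.

\bibitem{BD} D.~Bump and P.~Diaconis. Toeplitz minors. \emph{J. Combin. Theory Ser. A} 97 (2002), 252--271.

\bibitem{conca} A.~Conca. Straightening law and powers of determinantal ideals of Hankel matrices. \emph{Adv. Math.} 138 (1998), 263--292.

\bibitem{GT} D.~Garc\'ia-Garc\'ia and M.~Tierz. Toeplitz minors and specializations of skew Schur polynomials. arXiv:1706.02574.

\bibitem{GP} L.~Gruson and C.~Peskine. Courbes de l'espace projectif: vari\'et\'es de s\'ecantes. In \emph{Enumerative Geometry and Classical Algebraic Geometry}, Progr. Math. 24, Birkh\"auser, 1982, 1--31.

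\bibitem{GD} C.~Grussler and T.~Damm. Efficient $k$-sign consistency verification of Hankel matrices via Schur polynomials. arXiv:2602.08122, 2026.

\bibitem{karlin} S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem{vL} M.~A.~A. van Leeuwen. The Littlewood--Richardson rule, and related combinatorics. In \emph{Interaction of Combinatorics and Representation Theory}, MSJ Memoirs 11, 2001, 95--145.

\bibitem{MMS} P.~Macias Marques, C.~McDaniel and A.~Seceleanu. Corrigendum to ``Higher Lorentzian polynomials, higher Hessians, and the Hodge--Riemann relations for graded oriented Artinian Gorenstein algebras in codimension two''. arXiv:2602.09976, 2026.

\bibitem{stembridge} J.~R. Stembridge. A concise proof of the Littlewood--Richardson rule. \emph{Electron. J. Combin.} 9 (2002), N5.

\end{thebibliography}

\end{document}
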